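# THE WIDTH OF GRAPH EDIT NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph edit networks predict the next graph of a time series by emitting the edits that lead to it. Their edit scripts are known to be nearly shortest if the node embeddings are expressive enough, but this condition has not been quantified. In this paper, we ask how many embedding dimensions the output layer needs to perform $m$ edge edits. Counting suggests $\sqrt m$. We prove that the worst-case answer is $\Theta(m^{2/3})$ for changes that the layer can perform and that reverse no edge. The same holds for undirected graphs, up to a factor $\log^{4/3}m$. The answer rises to $\Theta(m)$ if edges may be reversed or if the hinge loss is to vanish. We further characterize the changes that are impossible in every dimension, and we show that separate source and target embeddings perform all changes in dimension $\mathcal O(\sqrt m)$.

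## 1 INTRODUCTION

The graph edit network (GEN) of Paassen et al. (2021) is an output layer that maps node embeddings to graph edits. Its appeal is that consecutive graphs often differ in few places, so that the change is a much smaller object than the next graph. Paassen et al. (2021) show that a GEN almost attains the graph edit distance, provided that it reproduces a teaching signal built from an optimal node mapping. They point out that this can fail if the encoder does not tell two nodes apart.

There is a second obstacle, which persists for a perfect encoder. A GEN decides on each node pair with a single score, built around a single inner product. A high score inserts an edge and a low score deletes one, so the scores of unchanged pairs are constrained as well. It is therefore natural to ask: *how wide must the embeddings be, as a function of the graph edit distance?*

In this work, we answer this question for $m$ edge edits. We prove that a) a cycle condition determines which changes are possible at all, and their worst-case width is $\Theta(m)$, b) without edge reversals, the worst-case width is $\Theta(m^{2/3})$, and c) if the scores of unchanged pairs have tolerance $\theta$, edits that come in symmetric pairs need width $\Theta(\min\{m,(m/\theta)^{2/3}\})$. Inference corresponds to $\theta=1$ and zero hinge loss to $\theta=0$. The lower bounds hold for every encoder.

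For undirected graphs, our bounds match at $\theta=0$. For $\theta>0$ we determine the width only up to a logarithmic factor.

## 2 BACKGROUND

**Graph Edit Networks:** Given embeddings $\phi_i\in\mathbb R^d$, a GEN selects a set of tails and a set of heads with two linear filters. For each selected tail $i$ and head $j$, it computes

$$\epsilon_{ij}=a^T\phi_i+b^T\phi_j+c\,\phi_i^T\phi_j+b_0 .\tag{1}$$

An absent edge is inserted if $\epsilon_{ij}>\frac12$, and a present edge is deleted if $\epsilon_{ij}<-\frac12$. The teaching signals of Paassen et al. (2021) perform all edge edits in one final step, except for those that attach new nodes. This is the step we study.

**Graph Embeddings:** Most prior work concerns representing one graph with one threshold. The sign rank of a sign matrix is the least rank of a real matrix with these signs. Alon et al. (1985) showed that some $n\times n$ matrices have sign rank $\Omega(n)$, which yields a lower bound of $\Omega(\sqrt m)$ for our problem. With two vectors per node, maximum degree $\Delta$ permits dimension $2\Delta+1$ (Alon et al., 1985; Chanpuriya et al., 2020). A single vector per node is more restrictive (Reiterman et al., 1989; Seshadhri et al., 2020; Lee et al., 2024).

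Closest to our upper bound is the $\mathcal O(\Delta^2\log n)$ bound of Frankl & Maehara (1988) for distance representations. Their random projection technique loses a logarithmic factor here. We avoid this loss with a Gaussian slab argument in the style of Gluskin (1988) and Alon & Klartag (2017).

**Directed Link Prediction:** Symmetric decoders cannot express directions (Salha et al., 2019), and directed cycles obstruct a linear layer on concatenated embeddings (He et al., 2025). Our cycle condition refines this obstruction for decoders whose thresholds depend on the input graph.

**Rank Bounds:** Cauchy–Schwarz on the eigenvalues shows that a symmetric $n\times n$ matrix $M$ with unit diagonal satisfies

$$\operatorname{rank}M\ge n^2/\|M\|_F^2\tag{2}$$

(see Alon, 2009). Rank bounds are also known when a random set of off-diagonal entries must vanish (Golovnev et al., 2018; Alon et al., 2020). Undirected graphs give us less, namely the signs of entries up to a tolerance. We handle this by counting sketches, as Ben-David et al. (2002) do for a single margin, and by summing over scales, as is common in learning theory (Srebro et al., 2010).

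## 3 THE WIDTH OF A CHANGE

We first define the width (Section 3.1), then determine when it is finite (Section 3.2) and how large it gets (Section 3.3), and finally show how to reduce it (Section 3.4).

### 3.1 SETTING

A *change* is a pair of unattributed directed graphs $G=(V,E)$ and $G'=(V,E')$. Graphs have no loops, and loops are not scored. The *edits* are the inserted edges $E'\setminus E$ and the deleted edges $E\setminus E'$. Their number $m\geq 1$ is the *size* of the change.

A change is *symmetric* if both edit sets are closed under $(i,j)\mapsto(j,i)$. It is *undirected* if $E$ and $E'$ are themselves closed under this map. A *reversal* occurs if $(i,j)$ is inserted and $(j,i)$ is deleted. Undirected changes are symmetric, and symmetric changes have no reversals.

We call a pair $(i,j)$ with $i\ne j$ *active* if $i$ is the tail of some edit and $j$ is the head of some edit.

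**Definition 1** (Width). Scores *realize* a change with tolerance $\theta\in[0,1]$ if every active pair satisfies

$$\begin{aligned}
\epsilon_{ij}&>1 &&\text{if }(i,j)\in E'\setminus E, &\qquad \epsilon_{ij}&\le\theta &&\text{if }(i,j)\notin E\cup E',\\
\epsilon_{ij}&<-1 &&\text{if }(i,j)\in E\setminus E', & \epsilon_{ij}&\ge-\theta &&\text{if }(i,j)\in E\cap E'.
\end{aligned}$$

The *width* $w_\theta$ is the least $d$ for which some embeddings and weights in Equation 1 realize the change, or $\infty$ if there is none. A change is *realizable* if $w_1<\infty$.

Up to rescaling the scores, $\theta=1$ says that the GEN makes the correct edge edits. Likewise, $\theta=0$ says that the edge term of its hinge loss vanishes (Paassen et al., 2021, Theorem 3, conditions 9–12).

The definition also accounts for the filters. Any filter that admits all edits admits all active pairs. Conversely, we can append to $\phi_i$ the indicators $f_i^+$ and $f_i^-$ of being the tail or the head of an edit, so that the filters can select exactly the active pairs. On these pairs the inner product grows by $f_j^++f_i^-$, which $a$ and $b$ can cancel. Hence filtering costs at most two dimensions.

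We allow arbitrary real embeddings. For a given change, a linear encoder can produce them from one-hot node identifiers.

### 3.2 REALIZABILITY

We call an edge $(i,j)\in E'$ *critical* if $(j,i)\notin E'$ and both $(i,j)$ and $(j,i)$ are active. A critical edge is *kept* if $E$ contains $(i,j)$ but not $(j,i)$, *reversed* if $E$ contains $(j,i)$ but not $(i,j)$, and *new* otherwise.

**Theorem 1** (Realizable changes). *1) A change is realizable if and only if every directed cycle of critical edges has more kept than reversed edges. 2) If a change of size $m$ has finite $w_\theta$, then $w_\theta\le2m$. 3) There are realizable changes of size at most $m$ with $w_1=\Omega(m)$.*

Refer to Appendix A.1 for the proof.

### 3.3 THE TWO-THIRDS LAW

Without reversals, the width is sublinear. Let

$$F(m,\theta)=\min\{m,(m/\theta)^{2/3}\},\qquad F(m,0)=m .$$

All implied constants below are absolute. In particular, they do not depend on $\theta$ or on the size of the graphs.

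**Theorem 2** (Upper bound). *Every symmetric change of size $m$ has $w_\theta=\mathcal O(F(m,\theta))$. Every realizable change of size $m$ without reversals has $w_1=\mathcal O(m^{2/3})$.*

**Theorem 3** (Lower bound). *For all sufficiently large $m$ and all $\theta\in[0,1]$, the following changes of size at most $m$ exist:*

1. *a symmetric change with $w_\theta=\Omega(F(m,\theta))$;*
2. *an undirected change with $w_\theta=\Omega(F(m/\log^2m,\theta))$;*
3. *an undirected change with $w_0=\Omega(m)$.*

The proofs are in Appendices A.2 and A.3. To see where the exponent comes from, let $\theta=1$. A suitable pattern with about $k$ edits per node forces embeddings of squared norm about $k$. Unchanged pairs keep the inner products bounded, so the cosines between embeddings are $\mathcal O(1/k)$. By Equation 2, $k^2$ such vectors span $\Omega(k^2)$ dimensions, and they cost only about $k^3$ edits.

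A GEN only has to output a graph isomorphic to $G'$, so one might hope to escape via another node mapping or a longer script. Our next result excludes this. As in Algorithm 1 of Paassen et al. (2021), the edges of a deleted node count as separate edits.

**Corollary 1** (Width versus graph edit distance). *For any $B\ge m$, the hard changes in Theorems 1 and 3 can be chosen such that their size equals $d_{\mathrm{GED}}(G,G')$, and such that the lower bounds on $w_1$ apply to every GEN step that turns $G$ into a graph isomorphic to $G'$ with at most $B$ edits.*

Refer to Appendix A.4 for the proof.

### 3.4 NARROWER LAYERS

The exponent $2/3$ arises because one symmetric inner product has to insert and delete at the same time. Removing either restriction lowers it to $1/2$.

**Theorem 4** (Two remedies). *1) With scores $\epsilon_{ij}=u_i^Tv_j$ in place of Equation 1, every change of size $m$ can be realized with tolerance $1$ in dimension $\mathcal O(\sqrt m)$, and this order is optimal. 2) With Equation 1, every symmetric change that only inserts or only deletes has $w_1=\mathcal O(\sqrt m\log m)$.*

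Refer to Appendix A.5 for the proof. Table 1 summarizes our results.

Table 1: Worst-case width for $m$ edge edits.

| layer and criterion | changes | width |
|---|---|---|
| GEN, correct edits | realizable | $\Theta(m)$ |
| GEN, correct edits | realizable, no reversals | $\Theta(m^{2/3})$ |
| GEN, correct edits | undirected | $\Omega(m^{2/3}/\log^{4/3}m)$ and $\mathcal O(m^{2/3})$ |
| GEN, zero hinge loss | undirected | $\Theta(m)$ |
| source and target embeddings, correct edits | all | $\Theta(\sqrt m)$ |

## 4 EXAMPLES

The following changes illustrate our results. The last two are used in the proofs.

**Triangle:** We insert a directed triangle into an empty graph. All three edges are critical and new. By Theorem 1, no GEN performs these three edits in one step.

**Hub:** We take an undirected bipartite graph with sides $L$ and $R$, which stays unchanged, and a further node $h$. For all $l\in L$ and $r\in R$, we replace $(h,l)$ by $(l,h)$ and $(r,h)$ by $(h,r)$. Although every edit touches $h$, the embeddings have to encode the entire bipartite graph.

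**Rewiring:** We take three sets $A_0,A_1,A_2$ of $2k$ nodes each. In $G$, all undirected edges between $A_1$ and $A_2$ are present. In $G'$, they are replaced by all undirected edges between $A_0$ and $A_1\cup A_2$. There are no other edges. We call this change a *gadget*. It has $6k$ nodes and $24k^2$ edits.

## 5 CONCLUSION

We determined how the embedding dimension of a graph edit network must grow with the number of edge edits. Without reversals, the exponent is $2/3$. Zero hinge loss can require linear width, so a positive optimal loss does not imply that the layer is too narrow to make the right edits. Separate source and target embeddings remove the impossible changes and attain the optimal order $\sqrt m$.

Our results concern worst-case expressiveness and make no claim about optimization or generalization. We leave open whether the logarithmic factor for undirected graphs can be removed.

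# A PROOFS

Logarithms are natural unless indicated. We split Equation 1 into a symmetric part and a potential difference:

$$\epsilon_{ij}=s_{ij}+p_i-p_j,\qquad s_{ij}=\alpha_i+\alpha_j+c\,\phi_i^T\phi_j,\tag{3}$$

where $p_i=\frac12(a-b)^T\phi_i$ and $\alpha_i=\frac12((a+b)^T\phi_i+b_0)$. The formula also defines $s_{ii}$. Any matrix that is bilinear in $(\phi_i,1)$ and $(\phi_j,1)$, such as $S=(s_{ij})$, has rank at most $d+1$.

## A.1 PROOF OF THEOREM 1

We begin with the second claim. Only the at most $2m$ nodes that touch an edit matter. On these nodes, take any symmetric matrix $S$ and any numbers $p_i$. For large $\lambda$, the matrix $\lambda I-S$ is the Gram matrix of linearly independent vectors $\phi_i$ in dimension at most $2m$. Choose $a$ with $a^T\phi_i=p_i$, and set $b=-a$, $c=-1$, $b_0=0$. Then $\epsilon_{ij}=s_{ij}+p_i-p_j$ for all $i\neq j$. This proves the second claim and shows that $S$ and $p$ can be chosen freely.

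For the first claim, let $\theta=1$ and fix $p$. Each $s_{ij}$ has to lie in at most two half-lines. These point in opposite directions only if the pair carries a critical edge. For a critical edge $(i,j)$, they intersect exactly if

$$p_i-p_j\ge-1\ \text{ (kept)},\qquad p_i-p_j>0\ \text{ (new)},\qquad p_i-p_j>1\ \text{ (reversed)}.\tag{4}$$

A cycle of kept edges satisfies the cycle condition trivially. For any other cycle, summing Equation 4 shows that the condition is necessary.

Conversely, assume the condition. Give kept, new, and reversed edges the weights $\eta-1$, $\eta$, and $\eta+1$, where $\eta=1/|V|$. No cycle has positive weight, so we may define $p_i$ as the largest weight of a possibly empty walk from $i$ along critical edges. Then $p_i-p_j$ is at least the weight of $(i,j)$, and Equation 4 holds.

For the third claim, take the hub with $|L|=|R|=\lfloor m/4\rfloor$ and a bipartite graph of sign rank $\Omega(m)$ (Alon et al., 1985). All pairs are active. The critical edges form no cycle, so the change is realizable. In any realization, Equation 4 gives $p_l-p_r>2$, hence $\epsilon_{lr}>\epsilon_{rl}+4$. Thus $\epsilon_{lr}>3$ if $l$ and $r$ are adjacent, whereas $\epsilon_{lr}\le1$ otherwise. The matrix $(\epsilon_{lr}-2)$ has the prescribed signs and rank at most $d+1$, so $d=\Omega(m)$. $\square$

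## A.2 PROOF OF THEOREM 2

We use Šidák's inequality: for centered, jointly Gaussian variables $X_j$, it holds $\Pr(|X_j|\le t_j\text{ for all }j)\ge\prod_j\Pr(|X_j|\le t_j)$ (Šidák, 1967).

**Lemma 1.** *Let $H$ be an undirected graph with at most $m$ edges and edge values $t_{ij}\in[-2,2]$. Let $0<\theta\le1$ and $r=\lceil51(m/\theta)^{2/3}\rceil$. Then there are $x_i\in\mathbb R^{3r}$ with $x_i^Tx_j=t_{ij}$ on all edges and $|x_i^Tx_j|\le\theta/2$ on all other pairs $i\ne j$.*

*Proof.* Isolated nodes receive the zero vector. We number the others by decreasing degree, so that $1\le\deg(j)\le k_j:=2m/j$. We construct the vectors in this order, with the additional property $\|x_j\|^2=8k_j$.

Assume that $x_1,\dots,x_{i-1}$ are constructed, with Gram matrix $\Gamma$. Let $\mathcal N$ be the set of neighbors of $i$ that precede it. Then $|\mathcal N|\le\min\{i,k_i\}\le\sqrt{2m}\le r$.

First, we find a short vector with the desired inner products. Obtain $A$ from $\Gamma$ by setting to zero each off-diagonal entry $(l,j)$ for which $l\notin\mathcal N$ and $l$ is not adjacent to $j$. The off-diagonal entries in column $j$ of $A$ have absolute sum at most $2k_j+k_i/2\le4k_j$. Therefore, every vector $\lambda$ satisfies

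$$\|A\lambda\|_1\ge\sum_j(8k_j-4k_j)|\lambda_j|\ge4k_i\|\lambda\|_1 .$$

In particular, $A$ is invertible. Choose $\lambda$ such that $(A\lambda)_l$ equals $t_{il}$ for $l\in\mathcal N$ and zero otherwise. Then $\|A\lambda\|_1\le2k_i$, so $\|\lambda\|_1\le\frac12$.

Let $y=\sum_j\lambda_jx_j$. The matrix $\Gamma-A$ vanishes in the rows $\mathcal N$, and its entries are at most $\theta/2$ in absolute value. Hence $x_l^Ty=t_{il}$ for $l\in\mathcal N$, and $|x_l^Ty|\le\theta/4$ for the other $l<i$. Moreover, $\|y\|^2=\sum_l\lambda_lx_l^Ty\le1$.

Second, we lengthen $y$. Let $U$ be an $r$-dimensional subspace orthogonal to all earlier $x_j$ with $j\in\mathcal N$ or $j\le r$. We claim that some $g\in U$ satisfies $\|g\|^2\ge8k_i$ and $|g^Tx_j|\le\theta/4$ for all $r<j<i$.

For $i\le r$ this is trivial. Otherwise, let $g$ be a centered isotropic Gaussian vector in $U$ with variance $64m/r^2$ per coordinate. The variance of $g^Tx_j$ is at most $2^{10}m^2/(r^2j)$. Since $r^3\ge2^{17}m^2/\theta^2$, we get $\Pr(|g^Tx_j|>\theta/4)\le2e^{-4j/r}$. By Šidák's inequality, all inner product bounds hold with probability at least

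$$\prod_{j>r}(1-2e^{-4j/r})\ge\exp\Big(-4\sum_{j>r}e^{-4j/r}\Big)\ge\exp(-e^{-4}r)>e^{-0.02r}.$$

The Chernoff bound for the $\chi^2$ distribution gives $\Pr(\|g\|^2<16m/r)\le(e^{3/4}/4)^{r/2}<e^{-0.3r}$. As $16m/r\ge8k_i$, the claim follows.

Finally, choose the sign of $g$ such that $y^Tg\ge0$. Then $\|y\|^2\le8k_i\le\|y+g\|^2$, so $x_i=y+\rho g$ has squared norm $8k_i$ for some $\rho\in[0,1]$. This vector has all required properties. $\square$

Now let $H$ consist of the unordered pairs that carry an edit. In the absence of reversals, each such pair carries only insertions or only deletions. We set $\chi_{ij}=1$ or $\chi_{ij}=-1$ accordingly.

For a symmetric change, the scores $2\chi_{ij}$ on $H$ and zero elsewhere work for every $\theta$. Appendix A.1 thus gives $w_\theta\le2m$. For $\theta>0$, we can also apply Lemma 1 with $t_{ij}=-2\chi_{ij}$ and use $\epsilon_{ij}=-x_i^Tx_j$. This proves the first claim.

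For a realizable change without reversals, the new critical edges form no directed cycle by Theorem 1. Choose $p_i\in[0,\frac14]$ with $p_i>p_j$ on each such edge $(i,j)$. Apply Lemma 1 with $\theta=1$, where $t_{ij}=-\chi_{ij}$ if the pair carries a new critical edge and $t_{ij}=-2\chi_{ij}$ on the rest of $H$. Then $\epsilon_{ij}=-x_i^Tx_j+p_i-p_j$ satisfies Definition 1 with strict inequalities:

- On a new critical edge $(i,j)$, we have $\epsilon_{ij}>\chi_{ij}>\epsilon_{ji}$, as required.
- On any other pair of $H$, both scores have sign $\chi_{ij}$ and magnitude above $1$. This could only violate the constraint of an unchanged active direction, in which case the pair would carry a new critical edge.
- Outside $H$, we have $|\epsilon_{ij}|\le\frac34$.

With $\phi_i=(x_i,\eta p_i)$, Equation 1 produces these scores up to the error $\eta^2p_ip_j$, which is harmless for small $\eta>0$. $\square$

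## A.3 PROOF OF THEOREM 3

It suffices to construct changes of size at most $m/2$ that are hard for $c\ge0$. Indeed, complementing both graphs and negating all scores preserves Definition 1 and flips the sign of $c$. The disjoint union of a change and its complement is therefore hard for every $c$.

From now on, let $c\ge0$. By Equation 3,

$$v^TSv\ge0\quad\text{whenever}\quad\textstyle\sum_iv_i=0.\tag{5}$$

Our changes consist of disjoint gadgets with a common $k\ge2$, together with unchanged edges between different gadgets. All pairs are thus active. Whenever $(i,j)$ and $(j,i)$ are subject to the same inequality in Definition 1, their average $s_{ij}$ satisfies it too.

**Lemma 2.** *In every gadget, one of $A_0,A_1,A_2$ contains $k$ nodes with $s_{ii}\ge k/2$.*

*Proof.* Otherwise, each of the three sets contains $k$ nodes with $s_{ii}<k/2$. Let $v$ equal $2$ on these nodes in $A_0$, $-1$ on these nodes in $A_1\cup A_2$, and zero elsewhere. The diagonal contributes at most $3k^2$ to $v^TSv$. Pairs within a set contribute at most $6k^2$, inserted pairs at most $-8k^2$, and deleted pairs at most $-2k^2$. The total is negative, contradicting Equation 5. $\square$

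We fix such a set of $k$ nodes in each gadget and call it a *block*. On the union of the blocks, let

$$M_{ij}=s_{ij}/\sqrt{s_{ii}s_{jj}},\qquad \tau=2\theta/k\le1 .$$

Every principal submatrix of $M$ has unit diagonal and rank at most $d+1$. By Equation 5, it also has at most one negative eigenvalue.

**Lemma 3.** *Take two disjoint sets of $\beta$ block nodes each. Assume that, in both $G$ and $G'$, neither set contains an edge and all undirected edges between the sets are present. Then one of the sets, say $J$, satisfies $|M_{ij}|\le3$ for all $i,j\in J$, as well as $\|M_J\|_F^2\le6\beta+9\tau\beta^2$.*

*Proof.* For probability vectors $u$ and $u'$ on the two sets, Equation 5 gives $u^TSu+u'^TSu'\ge2u^TSu'\ge-2\theta$. Hence, on one set $J$, all probability vectors satisfy $u^TSu\ge-\theta$. After rescaling, $z^TMz\ge-\tau(\sum_iz_i)^2$ for all nonnegative $z$ supported on $J$.

Taking $z=e_i+e_j$ gives $M_{ij}\ge-1-2\tau\ge-3$. The absence of edges gives $M_{ij}\le\tau$ for $i\neq j$, so the positive entries of $M_J$ sum to at most $\beta+\tau\beta^2$. Taking for $z$ the indicator of $J$, the negative entries have absolute sum at most $\beta+2\tau\beta^2$. The claim follows from $M_{ij}^2\le3|M_{ij}|$. $\square$

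**Third claim.** Let $\theta=0$ and $k=2$. Take two groups of $\lfloor m/384\rfloor$ gadgets and add all undirected edges between the groups. Apply Lemma 3 to the unions of the blocks in the two groups. Since $\tau=0$, Equation 2 gives $d+1\ge\beta/6=\Omega(m)$.

**Setup for the other claims.** Let $\mu=m$ for the first claim and $\mu=m/\log^2m$ for the second. Set

$$k=2+\lfloor(\theta^2\mu)^{1/3}\rfloor,\qquad q=\lfloor m/(96k^2)\rfloor,\qquad n=qk .$$

Since $(\theta^2\mu)^{1/3}\le k\le3\max\{1,(\theta^2\mu)^{1/3}\}$, we have $q=\Omega(m^{1/3})$ and

$$\min\{\tau^{-2},\,n\mu/m\}=\Omega(F(\mu,\theta)).\tag{6}$$

A *unit* consists of two gadgets and all undirected edges between them. We take $q$ units, which have $48qk^2\le m/2$ edits in total. In any realization, Lemma 3 provides one block per unit whose entries are bounded by $3$ and have squared sum at most $24k$. We restrict $M$ to the $n$ nodes of these blocks. It remains to choose the unchanged edges between units.

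**First claim.** For any two units with gadgets $X,X'$ and $Y,Y'$, add all edges $X\to Y\to X'\to Y'\to X$, in this direction only. Each such edge $(i,j)$ requires $\epsilon_{ij}\ge-\theta$ and $\epsilon_{ji}\le\theta$, that is,

$$|s_{ij}|\le\theta+p_i-p_j .$$

Every such edge lies on a directed 4-cycle of such edges. Summing along the cycle gives $|s_{ij}|\le4\theta$. Thus $|M_{ij}|\le4\tau$ between units, and Equation 2 yields

$$d+1\ge\frac{n^2}{24n+16\tau^2n^2}\ge\frac1{40}\min\{n,\tau^{-2}\}.$$

Equation 6 completes this case.

**Second claim.** Let $N=12n\le m$ be the number of nodes in all units. For each unordered pair of nodes in different units, draw an independent uniform sign $\sigma_{ij}$, and add an undirected edge if $\sigma_{ij}=1$. Every realization then satisfies

$$\sigma_{ij}M_{ij}\ge-\tau\quad\text{between units}.\tag{7}$$

This constraint is one-sided, so individual entries may be large. We show that few of them are, using the random hyperplane sketch of Charikar (2002).

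**Lemma 4.** *There is a constant $C$ such that, for $0<t\le2$ and $D_t=\lceil Ct^{-2}\log N\rceil$, some family $\mathcal Z_t$ of at most $2^{2ND_t}$ matrices has the following property. Every $N\times N$ matrix $(y_i^Ty_j')$ with $\|y_i\|^2,\|y_j'\|^2\le17$ is entrywise within $t$ of a member of $\mathcal Z_t$.*

*Proof.* Using one extra coordinate for the $y_i$ and another for the $y_j'$, make all squared norms equal to $17$. Draw $D_t$ uniformly random hyperplanes through the origin, and let $f_{ij}$ be the fraction that separates $y_i$ from $y_j'$. Then $y_i^Ty_j'=17\cos(\pi\,\mathbb Ef_{ij})$. For large $C$, Hoeffding's inequality and a union bound give an outcome with $|f_{ij}-\mathbb Ef_{ij}|\le t/(17\pi)$ for all $i,j$. The matrix $(17\cos(\pi f_{ij}))$ is within $t$ of the given one and is determined by $2ND_t$ signs. $\square$

We now fix $\sigma$ with two properties that do not refer to any embedding.

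*Property 1.* Call $\pm e_i\pm e_j$ a *dipole* if $i$ and $j$ lie in different units. Two dipoles $z,z'$ on four different units are *aligned* if $\sigma_{ij}=z_iz_j'$ whenever $z_iz_j'\ne0$. Let $K=\lceil100\log N\rceil$. We require that any $K$ dipoles on $2K$ different units include an aligned pair. For a fixed family of dipoles, the pairs are aligned independently with probability $1/16$. The property therefore fails with probability at most $(4N^2)^K(15/16)^{K(K-1)/2}=o(1)$.

*Property 2.* Let $t_0=\max\{2\tau,1/N\}$ and $T=\{t_0,2t_0,4t_0,\dots\}\cap(0,2]$, so that $|T|=\mathcal O(\log N)$. For $t\in T$ and $Z\in\mathcal Z_t$, let $\mathcal P(Z)$ be the set of pairs $i<j$ in different units with $|Z_{ij}|\ge2t$. We require that $|\mathcal P(Z)|\le3ND_t$ whenever $\sigma_{ij}=\operatorname{sign}Z_{ij}$ on all of $\mathcal P(Z)$. This fails with probability at most $\sum_{t\in T}2^{2ND_t}2^{-3ND_t}=o(1)$.

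For large $m$, some $\sigma$ has both properties. We consider any realization of the resulting change and proceed in three steps.

First, we bound the entries. Write $M=P-ww^T$ with $P$ positive semidefinite. A pair with $|M_{ij}|>4$ has its nodes in different units. Choose a maximal family of such pairs in which no unit is used twice. Each pair supports a dipole $z$ with $z^TMz=2-2|M_{ij}|<-6$. After flipping its sign if necessary, $w^Tz>\sqrt{6+z^TPz}$. For two of these dipoles, Cauchy–Schwarz gives

$$z^TMz'\le\sqrt{(z^TPz)(z'^TPz')}-\sqrt{(6+z^TPz)(6+z'^TPz')}\le-6 .$$

If they were aligned, Equation 7 would give $z^TMz'\ge-4\tau\ge-4$. By Property 1, the family thus has fewer than $K$ pairs. We discard the units it uses. Since $2K\le q/2$ for large $m$, there remain $n'\ge n/2$ nodes, on which $|M_{ij}|\le4$ by maximality.

Second, we bound a factorization. The spectral decomposition of the remaining matrix has the form $M_{ij}=u_i^Tu_j-\omega_i\omega_j$. Here, $\sum_i\omega_i^2$ is the magnitude of the negative eigenvalue, if there is one, and is hence at most $4n'$. The set $J$ of remaining nodes with $\omega_i^2\le8$ therefore has at least $n/4$ elements. On $J$ we have $\|u_i\|^2=1+\omega_i^2\le9$. Hence Lemma 4 applies to $M_J$, extended by zeros, with $y_i=(u_i,\omega_i)$ and $y_j'=(u_j,-\omega_j)$.

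Third, we count large entries. For $t\in T$, choose $Z\in\mathcal Z_t$ within $t$ of this extended matrix. Every pair in $\mathcal P(Z)$ lies in $J$ and has $|M_{ij}|\ge t>\tau$, where $M_{ij}$ has the sign of $Z_{ij}$. By Equation 7, this sign is $\sigma_{ij}$. Property 2 now gives $|\mathcal P(Z)|\le3ND_t$.

Further, $\mathcal P(Z)$ contains all pairs $i<j$ of $J$ in different units with $|M_{ij}|\ge3t$. We group the entries between units into the ranges $[0,3t_0)$ and $[3t,6t)$ for $t\in T$, and obtain

$$\|M_J\|_F^2\le24n+9t_0^2n^2+\sum_{t\in T}36t^2\cdot6ND_t=\mathcal O(\tau^2n^2+n\log^2m).$$

Equation 2 gives $d+1=\Omega(\min\{\tau^{-2},n/\log^2m\})$, and Equation 6 concludes the proof. $\square$

## A.4 PROOF OF COROLLARY 1

Take a change on $V=\{1,\dots,n\}$ and let $D=n+B+2$. In both graphs, attach $iD$ new leaves to node $i$ by undirected edges. This preserves the edits, the active pairs, the widths, and the property of being undirected.

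After any script of length at most $B$, node $i$ still exists and has out-degree in $[iD-B,\,iD+n-1+B]$. The only node of the padded target graph with out-degree in this range is $i$. Every isomorphism from the output to the target thus fixes $V$ pointwise, so the net effect of the script on $V\times V$ is the original change. Consequently, the graph edit distance equals the size of the change, and any GEN step that produces such a script realizes the original change. $\square$

## A.5 PROOF OF THEOREM 4

We use the existence of neighborly centrally symmetric polytopes (Linial & Novik, 2006, Theorem 1.1) in the following form. For $1\le k\le n$, there are vectors $v_1,\dots,v_n$ in dimension $\mathcal O(k\log(2n/k))$ such that, for any signs prescribed at up to $k$ indices, some $u$ makes $u^Tv_j$ equal to these signs and $|u^Tv_j|<1$ at all other indices.

For the first claim, we construct a matrix $Q$ of rank $\mathcal O(\sqrt m)$ that equals $1$ on insertions, equals $-1$ on deletions, and has entries in $(-1,1)$ elsewhere. Factoring $(1+\eta)Q$ for small $\eta>0$ then gives the scores.

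Nodes without edits receive zero rows and columns. Number the others by decreasing number of incident edits, so that node $i$ has at most $2m/i$ of them. Let $h=\lceil\sqrt m\rceil$. Let $V_0$ contain the nodes $i\le h$, and for $\ell\ge1$ let $V_\ell$ contain the nodes with $2^{\ell-1}h<i\le2^\ell h$.

We partition the matrix into the rectangles $V_0\times V_0$, $V_\ell\times V_{\le\ell}$, and $V_{<\ell}\times V_\ell$. The first has rank at most $h$. The rectangle $V_\ell\times V_{\le\ell}$ has at most $2^\ell h$ columns and at most $4h/2^\ell$ edits per row. By the cited theorem, it can be filled with rank $\mathcal O(h\ell2^{-\ell})$. The same holds for $V_{<\ell}\times V_\ell$ after transposition. These ranks sum to $\mathcal O(h)$.

For optimality, take a bipartite graph with $\lfloor\sqrt m\rfloor$ nodes per side and sign rank $\Omega(\sqrt m)$. We may assume that it has no isolated nodes, by joining one node on each side to the entire other side. Insert its edges, directed from left to right, into an empty graph. All left-to-right pairs are active. For small $\eta>0$, the matrix $(\epsilon_{ij}-1-\eta)$ on these pairs has the prescribed signs and rank at most $d+1$.

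For the second claim, we use a halving recursion in the spirit of Reiterman et al. (1992), who treat complements of bounded-degree graphs. We show that every undirected graph with $e$ edges has vectors $x_i$ whose inner products are negative on edges and positive on all other pairs. Let $f(e)$ be the dimension needed, so that $f(0)=1$.

For $e\ge1$, a maximum cut leaves $e_1$ and $e_2$ edges inside its two sides, with $e_1+e_2\le e/2$. Represent the sides recursively by vectors $z_i$ in two orthogonal spaces. Next, construct $Q$ for inserting the cut edges from the first side to the second. For small $\eta>0$, the entries $1-\eta-Q_{ij}$ between the sides have the desired signs. We factor them as $y_i^Ty_j$ in dimension at most $C\sqrt e$, for a constant $C$. For small $\eta'>0$, the vectors $x_i=(z_i,\eta'y_i)$ have the desired signs on all pairs.

The dimension used is at most $f(e_1)+f(e_2)+C\sqrt e$. Since $\sqrt{e_1}+\sqrt{e_2}\le\sqrt e$, induction gives $f(e)\le1+(C+1)\sqrt e\log_2(2e)$.

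We apply this to the graph of edited pairs. For small $\eta>0$, the scores $1-\eta\,x_i^Tx_j$ exceed $1$ on these pairs and lie in $(-1,1)$ elsewhere. They realize a change that only inserts, and their negatives realize a change that only deletes. $\square$
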